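# The Saddle Connections of Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical points of matrix factorization form orbits under the general linear group. Valavi, Liu and Ramadge showed that the inertia of the Hessian is constant on an orbit, although its least eigenvalue can approach zero. Gradient flow does not respect this group action. We ask whether the possible futures of a saddle are nevertheless an invariant of its orbit. For a matrix with distinct nonzero singular values we show that they are, and we determine them. Label each critical point by the singular directions that it fits. Every trajectory visits these labels in increasing Gale order. Conversely, from *every* critical point, however unbalanced, *every* increasing sequence of labels is followed by some flow line, with plateau lengths prescribed up to a bounded error. The basins of the labels are smooth manifolds whose closures obey the same order. On each invariant manifold $\mathcal M_C$ this gives the full graph of saddle connections and the exact length of the longest cascade. Orbit invariance fails for three factors.

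## 1 Introduction

Gradient flow on a factorized model often moves in stages. It rests near one saddle point, leaves quickly, and rests near another. To describe such motion one needs to know the saddles, and also which of them the flow connects. Matrix factorization is the basic example.

Baldi and Hornik [1] showed that each of its critical points fits a subset of the singular directions of the data. Valavi, Liu and Ramadge [2] arranged these points into orbits under the general linear group. They proved that the inertia of the Hessian is an orbit invariant, whereas the negative curvature can become arbitrarily weak along an orbit. They also located the orbits that meet the balanced manifold $\mathcal M_{\mathbf 0}$. This is one of the manifolds $\mathcal M_C=\{W^TW-SS^T=C\}$ preserved by gradient flow [3, 4].

Saddle-to-saddle motion has mostly been studied for small or specially aligned initializations. Saxe et al. [5], Gidel et al. [6] and Jiang et al. [7] show that singular directions are then learned in decreasing order. Li et al. [8] and Jacot et al. [9] study the associated path of saddles of increasing rank. For symmetric, balanced factors the flow reduces to a Riccati equation. Its phase portrait is classical and is governed by Schubert cells [10, 11]. Explicit solutions are also available when $C$ is a multiple of the identity [12, 13].

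For general $C$, the results that we know concern the end point of the flow. Bah et al. [14] prove convergence to a minimizer from almost every initialization. Min et al. [15] and Zhang and Peyré [16] give conditions for an exponential rate. Wendin and Altafini [17] survey the area. We know of no earlier description of the connections between saddles for general $C$.

This paper asks whether two saddles on one orbit lead to the same places. Symmetry does not settle this, because in general only orthogonal changes of basis carry trajectories to trajectories. We show that the answer is yes. Up to a bounded error in time, all critical points with the same product have the same family of outgoing learning curves, and we identify that family (Theorem 4.1). We also find the closure relations among the basins (Corollary 3.1) and the longest cascade on every $\mathcal M_C$ (Theorem 4.2). An example shows that the answer is no for three factors (Theorem 4.3). The results allow any width $k$ and any rank $r$.

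Ruling out connections is the short part of the argument. To construct them we have no solution formula and no transversality theorem for unbalanced factors. We compute a mod 2 intersection number at a balanced point and carry it through the critical set.

## 2 Preliminaries

We use the notation of [2]. Let $[1:r]=\{1,\dots,r\}$ and $\mathcal X=\mathbb R^{m\times k}\times\mathbb R^{k\times n}$. Fix orthonormal bases $(u_i)$ of $\mathbb R^m$ and $(v_i)$ of $\mathbb R^n$ with
$$X=\sum_{i=1}^r\sigma_iu_iv_i^T,\qquad \sigma_1>\dots>\sigma_r>\sigma_{r+1}=0 .$$
The strict inequalities are our only assumption on $X$. Put $g=\min_{l\le r}(\sigma_l-\sigma_{l+1})$ and $\kappa=\min\{k,r\}$.

For $y=(W,S)\in\mathcal X$, let $E=WS-X$ and $J(y)=\frac12\|E\|_F^2$. Gradient flow is
$$\dot W=-ES^T,\qquad \dot S=-W^TE. \tag{1}$$
We denote its time-$t$ map by $\varphi_t$. A *flow line from* $z$ is a solution $(y_t)_{t\in\mathbb R}$ with $y_t\to z$ as $t\to-\infty$. It may be constant.

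Set $P=W^TW$, $Q=SS^T$, $w_i=W^Tu_i$ and $s_i=Sv_i$. For $i\le r$, equation (1) gives
$$\dot w_i=\sigma_is_i-Qw_i,\qquad \dot s_i=\sigma_iw_i-Ps_i. \tag{2}$$

At a critical point $z$, let $N(z)$ be the sum of the negative eigenspaces of $\nabla^2J(z)$. We use two standard invariant manifolds [18].

* The *strong unstable manifold* is a smooth disk tangent to $N(z)$ at $z$. It is backward invariant, and its points lie on flow lines from $z$.
* For each finite $\ell\ge1$, some neighborhood $V$ of $z$ contains a $C^\ell$ *center-stable manifold* tangent to $N(z)^\perp$. Trajectories starting on it remain on it while they are in $V$. It contains every forward trajectory that stays in $V$.

The four lemmas of this section are proved in Appendix A.

### 2.1 Supports and Their Order

A *support* is a set $I\subseteq[1:r]$ with $|I|\le k$. Write $I^c=[1:r]\setminus I$ and
$$X_I=\sum_{i\in I}\sigma_iu_iv_i^T,\qquad J_I=\tfrac12\sum_{l\in I^c}\sigma_l^2,\qquad \mathcal X_I=\{w_l=s_l=0\text{ for }l\in I^c\}.$$
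By (2), the subspace $\mathcal X_I$ is invariant. On it,
$$J=J_I+\tfrac12\|WS-X_I\|_F^2. \tag{3}$$

At a critical point, $WS$ and $E$ have orthogonal column spaces and orthogonal row spaces. Hence $WS=X_I$ for a unique support $I$ [1, 2]. The critical points with support $I$ form the set
$$\mathcal Z_I=\{y\in\mathcal X_I: WS=X_I\}.$$
Its *basin* $\mathcal B_I$ is the set of points whose trajectories converge to a point of $\mathcal Z_I$.

**Lemma 2.1.** (a) The sublevel sets of $J$ in each $\mathcal M_C$ are compact, and the basins partition $\mathcal X$.

(b) For each critical point $z$ and $\epsilon>0$ there is $\eta>0$ with the following property. A trajectory starting within $\eta$ of $z$ stays within $\epsilon$ of $z$ as long as $J\ge J(z)-\eta$.

(c) The map $(y,t)\mapsto\varphi_t(y)$ is continuous on $\mathcal B_I\times[0,\infty]$.

Let $c_l(I)=|I\cap[1:l]|$. The *Gale order* is defined by
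$$I\preceq I'\iff c_l(I)\le c_l(I')\ \text{ for all } l\in[1:r].$$
A *move at* $l$ raises $c_l$ by one and leaves the other counts unchanged. For $l<r$ it replaces $l+1\in I$ by $l\notin I$. For $l=r$ it adds $r$ to $I$. Define
$$h(I)=\sum_{l=1}^r c_l(I),\qquad \nu(I)=\sum_{l\in I^c}\bigl(k-c_l(I)\bigr).$$
A move raises $h$ by one. It lowers $\nu$ by one if $l<r$, and by $k-|I|$ if $l=r$. The greatest support is $[1:\kappa]$, which is that of the global minima. Its height is
$$H=h([1:\kappa])=\kappa r-\binom\kappa2 .$$

**Lemma 2.2.** If $I\prec I'$, then a sequence of moves leads from $I$ to $I'$.

### 2.2 Orbits and Symmetric Points

The orbit $\Theta(W,S)$ consists of the points $L_A(W,S)=(WA,A^{-1}S)$ with $A\in\mathrm{GL}_k$. Each $\mathcal Z_I$ is a union of orbits. Define the *symmetric subspace*
$$\mathcal S=\{w_i=s_i\text{ for }i\le r;\ \ w_i=0\text{ and }s_i=0\text{ for }i>r\}\subset\mathcal M_{\mathbf 0}.$$
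It is invariant, and on it (2) becomes $\dot w_i=(\sigma_i-P)w_i$. At a point of $\mathcal Z_I\cap\mathcal S$, the vectors $w_i$, $i\in I$, are orthogonal and $\|w_i\|^2=\sigma_i$. The next lemma puts the orbit analysis of [2] in the form we need.

**Lemma 2.3.** Let $z\in\mathcal Z_I$.

(a) A path in $\mathcal Z_I$ joins $z$ to a point of $\mathcal S$.

(b) $\nabla^2J(z)$ preserves $\mathcal X_I$. It is positive semidefinite on $\mathcal X_I$ and invertible on $\mathcal X_I^\perp$. Moreover, $\dim N(z)=\nu(I)$.

(c) If $z\in\mathcal S$, then $z+N(z)$ consists of the points of $\mathcal S$ obtained as follows. Keep $w_i$ fixed for $i\in I$. For each $l\in I^c$, choose $w_l$ orthogonal to all $w_i$ with $i\in I$, $i<l$.

Call $l$ a *pivot* of $y\in\mathcal S$ if $w_l\notin\operatorname{span}(w_1,\dots,w_{l-1})$. The following is a version of the classical Schubert cell description [10, 11].

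**Lemma 2.4.** A point of $\mathcal S$ lies in $\mathcal B_I$ if and only if its set of pivots is $I$.

## 3 The Basins of Matrix Factorization

We first restrict the order in which supports can occur. We then show that the basins are manifolds, and examine how neighboring basins fit together.

### 3.1 The Singular Values of the Residual

Let $e_1(y)\ge e_2(y)\ge\cdots$ be the singular values of $E$, padded with zeros. Let $e_j(I)$ be their values on $\mathcal Z_I$. These are the $\sigma_l$ with $l\in I^c$, followed by zeros. A trajectory *visits* $I$ at time $t$ if $\|W_tS_t-X_I\|_2<g/2$.

**Theorem 3.1.** (a) Each $e_j$ is nonincreasing along every trajectory.

(b) If a trajectory visits $I$ at time $t$ and $I'$ at time $t'\ge t$, then $I\preceq I'$.

(c) The set $\mathcal U_I=\bigcup_{I'\succeq I}\mathcal B_{I'}$ is open, and $\overline{\mathcal B_{I}}\subseteq\bigcup_{I'\preceq I}\mathcal B_{I'}$.

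*Proof.* (a) From (1) we obtain the familiar equation $\dot E=-WW^TE-ES^TS$ (see, e.g., [15]). Thus $E_t=A_tE_0B_t$, where
$$\dot A=-WW^TA,\qquad \dot B=-BS^TS,$$
and $A_0,B_0$ are identity matrices. Both $A_t$ and $B_t$ have operator norm at most one for $t\ge0$. Multiplication by them cannot increase a singular value.

(b) Part (a) and Weyl's inequality give $e_j(I')<e_j(I)+g$. Both values belong to $\{\sigma_1,\dots,\sigma_{r+1}\}$, so $e_j(I')\le e_j(I)$. Exactly $l-c_l(I)$ of the numbers $e_j(I)$ are at least $\sigma_l$. Hence $c_l(I)\le c_l(I')$.

(c) A trajectory from $\mathcal B_{I'}$ visits $I'$ at a finite time, and so do all trajectories starting nearby. By (b), these lie in $\mathcal U_{I'}$. Both statements follow. ∎

This restriction is stronger than descent of $J$ or of the index $\nu$. Take $k=3$ and singular values $6,5,4$. Passing from $\{1\}$ to $\{2,3\}$ would lower $J$ from $20.5$ to $18$, and $\nu$ from $4$ to $3$. No initialization produces this transition.

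### 3.2 The Basins Are Manifolds

The sets $\mathcal Z_I$ can be singular. However, (3) and Lemma 2.3 confine the degeneracy to a subspace on which $\mathcal Z_I$ minimizes $J$. The next proof follows Kirwan's idea of minimal degeneracy [19].

**Theorem 3.2.** Each $\mathcal B_I$ is a smooth embedded submanifold of codimension $\nu(I)$, and is closed in $\mathcal U_I$. Its normal space at $z\in\mathcal Z_I$ is $N(z)$.

*Proof.* Let $\mathcal N$ be a $C^\ell$ center-stable manifold at $z\in\mathcal Z_I$. By Lemma 2.1(b), a point close to $z$ lies in both $\mathcal N$ and $\mathcal B_I$ if $J\ge J_I$ along its forward trajectory. This applies to points of $\mathcal B_I$. By (3), it also applies to points of $\mathcal X_I$.

Write $y=z+y^0+y^++y^-$. Here $y^0\in\mathcal X_I$, and $y^\pm$ lie in the positive and negative eigenspaces of the Hessian within $\mathcal X_I^\perp$. Then $\mathcal N$ is a graph $y^-=f(y^0,y^+)$ with $Df(0)=0$. We have just shown that $f(y^0,0)=0$. So $\|y^-\|=o(\|y^+\|)$ as $y\to z$ in $\mathcal N$.

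The gradient at $z+y^0$ lies in $\mathcal X_I$. Taylor expansion about that point therefore gives
$$J(y)=J(z+y^0)+\tfrac12D^2J(z)[y^+]+o(\|y^+\|^2)\ge J_I$$
for $y\in\mathcal N$ near $z$. By local invariance and Lemma 2.1(b), a trajectory starting on $\mathcal N$ close enough to $z$ remains near $z$ forever. Hence $\mathcal B_I=\mathcal N$ near $z$.

Every point of $\mathcal B_I$ is carried into such a neighborhood by some $\varphi_t$. This map is a local diffeomorphism, and $\varphi_t^{-1}(\mathcal B_I)=\mathcal B_I$. So $\mathcal B_I$ is a $C^\ell$ submanifold for every $\ell$. Closedness in $\mathcal U_I$ follows from Theorem 3.1(c). ∎

### 3.3 Passing from One Basin to the Next

All homology and cohomology groups have coefficients in $\mathbb Z/2$. We use Alexander–Spanier cohomology, which agrees with singular cohomology on manifolds. It has the following excision property [20, Ch. 6]. An inclusion of compact pairs $(K',Y')\subseteq(K,Y)$ with $K'\setminus Y'=K\setminus Y$ induces an isomorphism.

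We also use the Thom isomorphism [21]. Let $\mathcal Y$ be a closed submanifold of codimension $d$ in an open set $\mathcal V$. Then $H_d(\mathcal V,\mathcal V\setminus\mathcal Y)$ has a basis of small transverse disks, one for each component of $\mathcal Y$. The *Thom class* $\theta\in H^d(\mathcal V,\mathcal V\setminus\mathcal Y)$ takes the value $1$ on each disk. If $\Sigma\subset\mathcal V$ is a compact manifold without boundary, transverse to $\mathcal Y$, and $\omega$ is a class on a neighborhood of $\mathcal Y$, then
$$\langle\omega\smile\theta,\Sigma\rangle=\langle\omega,\Sigma\cap\mathcal Y\rangle. \tag{4}$$

Let $\theta_I$ be the Thom class of $\mathcal B_I$ in $\mathcal U_I$. A compact pair $(K,Y)\subset(\mathcal U_I,\mathcal U_I\setminus\mathcal B_I)$ *crosses* $\mathcal B_I$ if $\theta_I$ restricts to a nonzero class in $H^*(K,Y)$. Three facts are immediate.

* A disk in $\mathcal U_I$ that meets $\mathcal B_I$ only at its center, and does so transversally, forms a crossing pair with its boundary.
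* If $(K,Y)$ crosses $\mathcal B_I$, then $K$ meets $\mathcal B_I$.
* If $(K,Y)$ crosses $\mathcal B_I$, so does its image under $\varphi_t$, $t\ge0$, by homotopy invariance.

The next theorem says that the rim $Y$ of a crossing pair contains a pair crossing the next basin.

**Theorem 3.3.** Each $\mathcal Z_I$ has an open neighborhood $\mathcal V_I\subseteq\mathcal U_I$, on which $\|WS-X_I\|_2<g/2$, with the following property. For every move $I\to I'$ there is an open set $\mathcal T$ with $\mathcal V_I\cap\mathcal B_{I'}\subseteq\mathcal T\subseteq\mathcal U_{I'}$ such that, whenever

(a) $(K,Y)$ crosses $\mathcal B_I$ and $K\subset\mathcal V_I$, and

(b) $(K',Y')$ is a compact pair in $Y\cap\mathcal T$, and $K'\setminus Y'$ is open in $Y$ and contains $Y\cap\mathcal B_{I'}$,

the pair $(K',Y')$ crosses $\mathcal B_{I'}$.

*Proof.* **Step (i): the neighborhoods.** Start with the set $\{\|WS-X_I\|_2<\delta\}$, where $\delta\le g/2$. It lies in $\mathcal U_I$ by Theorem 3.1(b). Take $\delta$ so small that, whenever $e_j(I)=\sigma_l>0$, the $j$-th left singular vector of $E$ is nowhere orthogonal to $u_l$ on this set.

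Delete those components of its intersection with $\mathcal B_I$ that miss $\mathcal Z_I$. They form a relatively closed set, so what remains is an open neighborhood $\mathcal V_I$ of $\mathcal Z_I$. By Lemma 2.3(a), every component of $\mathcal V_I\cap\mathcal B_I$ contains a point of $\mathcal Z_I\cap\mathcal S$.

Let $I\to I'$ be the move at $l$. Put
$$\mathcal V^*=\mathcal V_I\setminus\mathcal B_I,\qquad \mathcal Y=\mathcal V_I\cap\mathcal B_{I'},\qquad d=\nu(I)-\nu(I')-1 .$$
No support lies strictly between $I$ and $I'$. So $\mathcal Y$ is closed in $\mathcal V^*$ by Theorem 3.1(c). Let $\mathcal T$ be a tubular neighborhood of $\mathcal Y$ in $\mathcal V^*\cap\mathcal U_{I'}$.

**Step (ii): a disk at a symmetric point.** Let $z\in\mathcal Z_I\cap\mathcal S$, and let $\Delta\subset\mathcal V_I$ be a small round disk about $z$ in $z+N(z)$. By Lemmas 2.3(c) and 2.4, $\Delta\cap\mathcal B_I=\{z\}$.

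A point of $\Delta$ lies in $\mathcal B_{I'}$ exactly when $\operatorname{rank}(w_1,\dots,w_a)$ equals $c_a(I)$ for $a\ne l$, and equals $c_l(I)+1$ for $a=l$. By Lemma 2.3(c), this means that $w_a=0$ for $a\in I^c\setminus\{l\}$, and

* if $l<r$, then $w_l$ is a nonzero multiple of $w_{l+1}$;
* if $l=r$, then $w_r$ is a nonzero vector orthogonal to all $w_i$, $i\in I$.

Thus $\Delta\cap\mathcal B_{I'}$ is a punctured flat disk about $z$, and $\partial\Delta\cap\mathcal Y$ is a sphere of dimension $d$.

We claim that the intersection is transverse. First, $\mathcal S$ is transverse to $\mathcal B_{I'}$. This holds near $\mathcal Z_{I'}\cap\mathcal S$ by Lemma 2.3(c) and Theorem 3.2. It extends along trajectories because both manifolds are invariant.

Second, the pivots do not change if we apply one invertible matrix to all the $w_i$, or add a multiple of an earlier $w_i$ to a later one. At a point of $\Delta\cap\mathcal B_{I'}$, the first operation gives tangent vectors to $\mathcal B_{I'}$ with arbitrary components in positions $i\in I$. The second gives, for $a\in I^c$, all variations of $w_a$ in $\operatorname{span}(w_i:i\in I,\ i<a)$. Together with $N(z)$, these vectors span $\mathcal S$.

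Hence $\Delta$ is transverse to $\mathcal B_{I'}$. So is $\partial\Delta$, since the radial direction is tangent to $\mathcal B_{I'}$.

**Step (iii): a class that detects the sphere.** We construct $\omega\in H^d(\mathcal Y)$ such that
$$\langle\omega,\partial\Delta\cap\mathcal Y\rangle=1\quad\text{for every disk }\Delta\text{ of Step (ii)}. \tag{5}$$

Suppose $l<r$, so that $d=0$. Let $e_j(I)=\sigma_l$. Then $e_j(I')=\sigma_{l+1}$, and the other entries of the two lists agree. Along a trajectory from $\mathcal Y$, Theorem 3.1(a) gives
$$e_{j-1}\ge\sigma_l+g,\qquad \sigma_{l+1}\le e_j<\sigma_l+\delta,\qquad e_{j+1}<\sigma_{l+2}+\delta,$$
where the first inequality is omitted if $j=1$. Hence $e_j$ is positive and simple for all $t\in[0,\infty]$.

At $t=0$, choose the corresponding unit left singular vector to have positive inner product with $u_l$. Continue it in $t$. It ends at $u_{l+1}$ or at $-u_{l+1}$. By Lemma 2.1(c), the sign is locally constant on $\mathcal Y$. Let $\omega$ be the indicator of the sign $+$.

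The reflection $(w_l,s_l)\mapsto-(w_l,s_l)$ commutes with the flow. It acts on left singular vectors by reversing their $u_l$ component, and therefore reverses the sign just defined. It also exchanges the two points of $\partial\Delta\cap\mathcal Y$. This proves (5).

Now suppose $l=r$. Put $q=|I|$, so that $d=k-q-1$. Send $y\in\mathcal Y$ to the Gram–Schmidt orthonormalization of the vectors $(w_i)_{i\in I'}$ at $\varphi_\infty(y)$. These are independent because $WS=X_{I'}$ there. By Lemma 2.1(c), this is a continuous map into the Stiefel manifold $\mathrm{St}_{k,q+1}$.

Starting from $\partial\Delta\cap\mathcal Y$, the flow fixes $w_i$ for $i\in I$ and only rescales $w_r$. So this sphere maps homeomorphically onto a fiber of $\mathrm{St}_{k,q+1}\to\mathrm{St}_{k,q}$. For $d\ge1$, each fiber generates $H_d(\mathrm{St}_{k,q+1})=\mathbb Z/2$ [22, §3.D], and we let $\omega$ be the pullback of the dual class. For $d=0$, we pull back the indicator of positive determinant. Again (5) holds.

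**Step (iv): conclusion.** Extend $\omega$ to $\mathcal T$ by the tubular retraction. By excision, $\omega\smile\theta_{I'}$ defines a class
$$\beta\in H^{\nu(I)-1}(\mathcal V^*,\mathcal V^*\setminus\mathcal Y).$$
Let $\bar\beta$ be its image in $H^{\nu(I)-1}(\mathcal V^*)$, and let $\partial^*$ be the coboundary map of the pair $(\mathcal V_I,\mathcal V^*)$. By (4) and (5),
$$\langle\partial^*\bar\beta,\Delta\rangle=\langle\bar\beta,\partial\Delta\rangle=1=\langle\theta_I,\Delta\rangle .$$
By Step (i), these disks span $H_{\nu(I)}(\mathcal V_I,\mathcal V^*)$. Therefore $\partial^*\bar\beta=\theta_I$ on $(\mathcal V_I,\mathcal V^*)$.

Hypothesis (a) and naturality now show that $\bar\beta$ is nonzero on $Y$. So $\beta$ is nonzero on the pair $(Y,\,Y\setminus(K'\setminus Y'))$. By excision, it is nonzero on $(K',Y')$. Since $K'\subset\mathcal T$, this restriction is the product of the restrictions of $\omega$ and $\theta_{I'}$. Hence $\theta_{I'}$ is nonzero on $(K',Y')$. ∎

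The computation was made only at symmetric points. The identity $\partial^*\bar\beta=\theta_I$ nevertheless holds on a neighborhood of all of $\mathcal Z_I$, which includes its most unbalanced points.

**Corollary 3.1.** $\overline{\mathcal B_{I'}}=\bigcup_{I\preceq I'}\mathcal B_I$.

*Proof.* By Theorem 3.1(c) and Lemma 2.2, it suffices to show that $\mathcal B_I\subseteq\overline{\mathcal B_{I'}}$ for a move $I\to I'$. Given $y\in\mathcal B_I$, we may flow forward and assume $y\in\mathcal V_I$. Let $(K,Y)$ be an arbitrarily small transverse disk at $y$ with its boundary. If $Y$ missed $\mathcal B_{I'}$, Theorem 3.3 would say that the empty pair crosses $\mathcal B_{I'}$, which is false. ∎

## 4 The Flow Lines Leaving a Critical Point

A *schedule from* $I_0$ is a chain of supports $I_0\prec I_1\prec\dots\prec I_M$, $M\ge0$, together with real times $t_1\le\dots\le t_M$. Set $t_0=-\infty$ and $t_{M+1}=\infty$. A flow line *follows the schedule with tolerance* $(\epsilon,L)$ if it converges to a point of $\mathcal Z_{I_M}$ and, for $0\le j\le M$,
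$$\operatorname{dist}(y_t,\mathcal Z_{I_j})\le\epsilon\qquad\text{whenever }\ t_j+L\le t\le t_{j+1}-L .$$
Thus a schedule specifies which plateaus occur and how long each lasts.

**Theorem 4.1.** Let $z$ be any critical point, with support $I_0$, and let $\epsilon>0$. There is a finite $L$ such that the following hold with tolerance $(\epsilon,L)$:

(a) Every flow line from $z$ follows some schedule from $I_0$.

(b) Every schedule from $I_0$ is followed by some flow line from $z$.

For (b) we pass a crossing pair from one plateau to the next. This way of constructing trajectories is modeled on Conley's index pairs [23] and on covering relations [24].

*Proof.* **Step (i): neighborhoods.** Let $z\in\mathcal M_C$ and
$$\mathcal Q=\{y\in\mathcal M_C:J(y)\le J(z)\}.$$
This set is compact and forward invariant, and it contains all flow lines from $z$. Let $D_I$ be the compact set of points of $\mathcal Q$ at distance at most $\epsilon$ from $\mathcal Z_I\cap\mathcal Q$. Decrease $\epsilon$ so that $D_I\subset\mathcal V_I$ for every $I$. The $D_I$ are then disjoint.

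By Lemma 2.1(b) and compactness, for every small $\eta>0$ there are sets $D_I'\supseteq\mathcal Z_I\cap\mathcal Q$, open in $\mathcal Q$, such that

* $J>J_I-\eta$ on $D_I'$;
* a trajectory from $D_I'$ stays in $D_I$ as long as $J\ge J_I-\eta$.

In particular, a trajectory from $D_I'$ either lies in $\mathcal B_I$ or eventually has $J<J_I-\eta$. Define the exit set
$$F_I=D_I\cap\{J=J_I-\eta\}.$$
It is compact and disjoint from $\mathcal B_I$.

On the strong unstable manifold of $z$, the function $J$ has a nondegenerate maximum at $z$. Fix $\eta$ so small that the part of this local manifold with $J\ge J(z)-\eta$ is a closed disk $K_0\subseteq D_{I_0}$. Its boundary $Y_0$ lies in $F_{I_0}$. The disk meets $\mathcal B_{I_0}$ only at $z$, and does so transversally by Theorem 3.2. So $(K_0,Y_0)$ crosses $\mathcal B_{I_0}$.

**Step (ii): proof of (a).** On $\mathcal Q\setminus\bigcup_ID_I'$, the gradient has norm at least some $c>0$. A flow line spends total time at most $L_0=J(z)/c^2$ there.

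Once it enters $D_I'$, it stays in $D_I$ until $J$ reaches $J_I-\eta$, if that happens. It cannot then return to $D_I'$. This gives one time interval for each support entered. The intervals are disjoint, and the gaps between them have length at most $L_0$. The first is unbounded below and has support $I_0$. The last is unbounded above. By Theorem 3.1(b), the supports form a chain. Taking the left endpoints as the times proves (a) for any $L\ge L_0$.

**Step (iii): one move.** Fix a move $I\to I'$, with $\mathcal T$ as in Theorem 3.3. The set $F_I\cap\mathcal B_{I'}$ is compact by Theorem 3.1(c). By Lemma 2.1(c), some $\varphi_T$ maps it into $D'_{I'}$. Choose a set $G$, open in $F_I$, with
$$F_I\cap\mathcal B_{I'}\subseteq G,\qquad \overline G\subset\mathcal T,\qquad \varphi_T(\overline G)\subset D'_{I'} .$$
The compact set $\overline G\setminus G$ misses $\mathcal B_{I'}$. Hence all its trajectories have $J<J_{I'}-\eta$ by some time $L_1\ge T$. There are finitely many moves, so one $L_1$ serves for all of them.

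Let $\lambda\ge L_1$, and let $(K,Y)\subseteq(D_I,F_I)$ cross $\mathcal B_I$. Put
$$K'=\{y\in Y\cap\overline G: J(\varphi_\lambda y)\ge J_{I'}-\eta\},$$
and let $Y'$ be the subset where equality holds. By the choice of $L_1$,
$$K'\setminus Y'=\{y\in Y\cap G: J(\varphi_\lambda y)>J_{I'}-\eta\}.$$
This set is open in $Y$ and contains $Y\cap\mathcal B_{I'}$. Theorem 3.3 shows that $(K',Y')$ crosses $\mathcal B_{I'}$, and hence so does its image under $\varphi_\lambda$.

Every trajectory from $K'$ is in $D_{I'}$ throughout $[L_1,\lambda]$. In particular, the image pair lies in $(D_{I'},F_{I'})$, and the construction can be repeated.

**Step (iv): proof of (b).** For $M=0$ take the constant flow line. Otherwise, use Lemma 2.2 to divide each step of the schedule into moves, giving each move the time of its step. A flow line that follows the refined schedule follows the original one. So we may assume that every step is a move. Then $M\le H$.

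Starting from $(K_0,Y_0)$, apply Step (iii) with
$$\lambda_j=t_{j+1}-t_j+L_1\quad(j<M),\qquad \lambda_M=L_1 .$$
We obtain pairs $(K_j,Y_j)$ crossing $\mathcal B_{I_j}$, with $K_j\subseteq\varphi_{\lambda_j}(Y_{j-1})$. Choose a point of $K_M\cap\mathcal B_{I_M}$ and trace it back to $Y_0$. It lies on a flow line from $z$. Parametrize this line so that it is in $Y_0$ at time $t_1$.

Before $t_1$ the line is in $K_0\subseteq D_{I_0}$. It is in $Y_{j-1}$ at time $t_j+(j-1)L_1$. For $1\le j<M$ it is therefore in $D_{I_j}$ throughout $[t_j+jL_1,\ t_{j+1}+jL_1]$. Since $J$ never falls below $J_{I_M}$, it stays in $D_{I_M}$ from time $t_M+ML_1$ onward. Both parts of the theorem now hold with $L=\max\{L_0,HL_1\}$. ∎

**Corollary 4.1.** A critical point with support $I$ has a flow line to some critical point with support $I'$ if and only if $I\preceq I'$. In particular, the set of reachable supports is constant on each orbit, and the number of negative Hessian eigenvalues drops along every nonconstant connection.

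*Proof.* Apply Theorems 3.1(b) and 4.1(b). A nonconstant connection lowers $J$, so $I\ne I'$. Each move lowers $\nu$, so the last statement follows from Lemma 2.2. ∎

The constant $L$ is allowed to depend on $z$, as one expects from the weakening of curvature along orbits [2, Theorem 4.1]. It does not depend on the schedule. The plateau lengths can thus be chosen independently and arbitrarily large, while the total time in transit stays bounded.

### 4.1 The Connections on $\mathcal M_C$

Theorem 4.2 of [2] identifies the orbits that meet $\mathcal M_{\mathbf 0}$. To apply Theorem 4.1 on an arbitrary invariant manifold, we need to know which supports occur there.

**Theorem 4.2.** Let $\mathcal M_C$ be nonempty, and let $C$ have $p_+$ positive and $p_-$ negative eigenvalues. Set
$$q_C=\max\{0,\ p_+-(m-r),\ p_--(n-r)\}.$$

(a) $\mathcal Z_I$ meets $\mathcal M_C$ if and only if $|I|\ge q_C$.

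(b) For two such supports, a flow line in $\mathcal M_C$ runs from $\mathcal Z_I$ to $\mathcal Z_{I'}$ if and only if $I\preceq I'$.

(c) Among the supports of strict saddles in $\mathcal M_C$, the greatest number visited by one trajectory in $\mathcal M_C$ is
$$\kappa r-\binom{\kappa}{2}-\binom{q_C+1}{2}.$$

*Proof.* (a) Let $q=|I|$. On $\mathcal Z_I\cap\mathcal M_C$ we have $p_+\le\operatorname{rank}W\le q+m-r$ and $p_-\le\operatorname{rank}S\le q+n-r$. Hence $q\ge q_C$.

Conversely, let $q\ge q_C$. After an orthogonal change of basis, $C$ is diagonal. Call the coordinates of $\mathbb R^k$ positive, negative or zero according to their entries in $C$. Select $a=\min\{p_+,q\}$ positive and $b=\min\{p_-,q\}$ negative coordinates. If $a+b\ge q$, join $a+b-q$ disjoint pairs of opposite sign. If $a+b<q$, also select $q-a-b$ zero coordinates, which is possible because $q\le k$. We now have $q$ groups of size one or two.

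Assign one group to each $i\in I$, and support $w_i,s_i$ on it. For a single coordinate with entry $\gamma$, solve $w_i^2-s_i^2=\gamma$ and $w_is_i=\sigma_i$. For a pair with entries $\gamma_1>0>-\gamma_2$, take
$$w_i=(\sqrt{\gamma_1}\cosh\tau,\ \sqrt{\gamma_2}\sinh\tau),\qquad s_i=(\sqrt{\gamma_1}\sinh\tau,\ \sqrt{\gamma_2}\cosh\tau).$$
Then $w_iw_i^T-s_is_i^T=\operatorname{diag}(\gamma_1,-\gamma_2)$, and $\tau$ can be chosen so that $w_i^Ts_i=\sigma_i$.

At most $m-r$ positive coordinates remain. For each, with entry $\gamma$, set the corresponding column of $W$ to $\sqrt\gamma\,u_i$, using distinct indices $i>r$. Treat the remaining negative coordinates in the same way, using rows of $S$. Set all other entries to zero. The resulting point lies in $\mathcal Z_I\cap\mathcal M_C$.

(b) This follows from Corollary 4.1, since $C$ is conserved.

(c) The least support with $|I|\ge q_C$ consists of the last $q_C$ indices. Its height is $\binom{q_C+1}2$. Theorem 3.1(b) gives the upper bound. To attain it, apply Theorem 4.1(b) at a point of $\mathcal M_C$ with this support, using small $\epsilon$, widely spaced times, and a chain of moves ending at $[1:\kappa]$. ∎

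So $C$ affects the connection graph only through the integer $q_C$. The graph can have exponentially many vertices, but no trajectory visits more than $\kappa r$ saddle supports.

### 4.2 Three Factors

The inertia of the Hessian is preserved at critical points by any invertible linear symmetry of an objective. Corollary 4.1 has no such general explanation. To see this, let $X=\operatorname{diag}(4,1)$ and
$$J_3(w,a,s)=\tfrac12\|X-w\,a\,s^T\|_F^2,\qquad w,s\in\mathbb R^2,\quad a\in\mathbb R .$$
For $\alpha>0$, let $z_\alpha$ be the point with $w=\alpha(1,2)$, $a=0$ and $s=(-1,2)$. These points are critical. They lie on one orbit of the symmetry $(w,a,s)\mapsto(\alpha w,a/\alpha,s)$.

**Theorem 4.3.** For the gradient flow of $J_3$:

(a) Some flow line from $z_1$ ends at a saddle with product $X_{\{2\}}$.

(b) For $\alpha>1$, every nonconstant flow line from $z_\alpha$ ends at a global minimum.

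*Proof.* The quantities $\|w\|^2-a^2$ and $\|s\|^2-a^2$ are conserved, and the product is bounded along a trajectory. So trajectories are bounded and converge [25]. On a nonconstant flow line from $z_\alpha$ we have $J_3<\frac12\|X\|_F^2$. Hence $a$ keeps its sign and has a nonzero limit, and the limiting product is $X_{\{1\}}$ or $X_{\{2\}}$. The first coordinates satisfy
$$\dot w_1=4as_1-a^2\|s\|^2w_1,\qquad \dot s_1=4aw_1-a^2\|w\|^2s_1. \tag{6}$$

(a) The subspace $s=(-w_1,w_2)$ is invariant and contains $z_1$. On it,
$$J_3=\tfrac{17}2-a(w_2^2-4w_1^2)+\tfrac12a^2\|w\|^4 .$$
The restricted Hessian at $z_1$ has one negative eigenvalue, and its eigenvector has a nonzero $a$ component. So this subspace contains a flow line from $z_1$ with $a>0$. Along it $aw_1s_1\le0$, which excludes the limit $X_{\{1\}}$.

(b) We first arrange that $a>0$ and that $w_1s_1>0$ at some time. If $a<0$, change the signs of both $w$ and $a$. Then $w_1s_1>0$ at early times.

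If $a>0$, the ratio $\xi=-w_1/s_1$ tends to $\alpha>1$ as $t\to-\infty$. By (6) and the conservation laws,
$$\dot\xi=4a(\xi^2-1)+5(\alpha^2-1)a^2\xi .$$
Since $a$ has a positive limit, $\xi$ blows up in finite time. At that time $s_1=0$, and $w_1\ne0$ because (6) is linear in $(w_1,s_1)$ along the given trajectory. Just afterwards $w_1s_1>0$.

By reflection we may assume $w_1,s_1>0$, and (6) preserves this condition. Suppose the limiting product were $X_{\{2\}}$. Let $\bar a,\bar w,\bar s$ be the limits of $a,\|w\|,\|s\|$. Then $\bar a\bar w\bar s=1$ and $(w_1,s_1)\to0$. But
$$\frac{d}{dt}(\bar ww_1+\bar ss_1)=(3\bar a\bar s+o(1))\,w_1+(3\bar a\bar w+o(1))\,s_1$$
is eventually positive. A positive, eventually increasing quantity cannot tend to zero. ∎

## 5 Conclusion

For a matrix with distinct nonzero singular values, we have determined which critical sets gradient flow connects, at every imbalance. Moving a saddle along its orbit changes its curvature and its invariant manifold. It does not change the sequences of plateaus that can follow it, or their possible lengths up to a bounded error. The restrictions come from the singular values of the residual. The connections are forced by a cohomological identity that holds around the whole critical set and can be checked at its symmetric points.

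The argument gives no explicit value for $L$. It does not count the connecting flow lines, or decide whether they are transverse when the factors are unbalanced. Repeated singular values would require a replacement for Step (iii) of Theorem 3.3. For deeper factorizations, Theorem 4.3 shows that a classification must use more than the orbit of the starting point.

## Appendix A: Proofs of the Preliminary Lemmas

**Proof of Lemma 2.1.** (a) On $\mathcal M_C$,
$$\|P\|_F^2+\|Q\|_F^2=\|C\|_F^2+2\|WS\|_F^2 .$$
This gives compactness. Since $C$ is conserved [3, 4], forward trajectories are bounded. A bounded trajectory of an analytic gradient flow converges to a critical point [25].

(b) The Łojasiewicz inequality [25] gives $|J-J(z)|^{1-\rho}\le c\|\nabla J\|$ near $z$, for some $c>0$ and $\rho\in(0,1)$. The length of a trajectory segment in this neighborhood is therefore at most $c/\rho$ times the decrease of
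$$\operatorname{sign}(J-J(z))\,|J-J(z)|^\rho$$
along it. For the segments in the statement, this decrease tends to zero with $\eta$. So for small $\eta$ they cannot reach the boundary of a fixed small ball about $z$.

(c) Only $t=\infty$ needs comment. Let $y\in\mathcal B_I$ converge to $z$. Nearby points of $\mathcal B_I$ are within $\eta$ of $z$ at a common finite time. Since $J\ge J(z)$ on their trajectories, (b) keeps them within $\epsilon$ of $z$ from then on. ∎

**Proof of Lemma 2.2.** Let $l_0$ be the least index with $c_{l_0}(I)<c_{l_0}(I')$. Then $l_0\notin I$. Let $l\le r$ be the largest index such that none of $l_0,\dots,l$ belongs to $I$. Then $c_l(I)<c_l(I')$, and either $l+1\in I$ or $l=r$. So the move at $l$ is possible, and its result is still $\preceq I'$. Induct on $h(I')-h(I)$. ∎

**Proof of Lemma 2.3.** (a) First scale the vectors $w_i,s_i$ with $i>r$ to zero. The entries of $WS$ in the bases $(u_i),(v_j)$ are the products $w_i^Ts_j$, and those with $i>r$ or $j>r$ vanish. So this path stays in $\mathcal Z_I$.

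Now $\operatorname{rank}W=|I|$ and $Ws_i=\sigma_iu_i$ for $i\in I$. Let $A$ have as columns the vectors $s_i/\sqrt{\sigma_i}$, $i\in I$, followed by a basis of $\ker W$. Then $A$ is invertible and $L_A(W,S)\in\mathcal S$. Write $A=RO$ with $R$ positive definite and $O$ orthogonal. Orthogonal changes of basis preserve $\mathcal S$. Hence the path $L_{R^\tau}(W,S)$, $0\le\tau\le1$, ends in $\mathcal S$.

(b), (c) The statements about $\mathcal X_I$ follow from its invariance and (3). By (2), the Hessian acts on the coordinates $(w_l,s_l)$, $l\in I^c$, through the blocks
$$\begin{bmatrix}Q&-\sigma_l\,\mathrm{Id}\\-\sigma_l\,\mathrm{Id}&P\end{bmatrix}.$$
The determinant of this block is $\det(QP-\sigma_l^2\,\mathrm{Id})$. It is nonzero, because the nonzero eigenvalues of $QP$ are the $\sigma_i^2$ with $i\in I$. The inertia of the block is thus constant along the path in (a).

At a symmetric point, $P=Q$ has eigenvalue $\sigma_i$ on $w_i$, $i\in I$, and vanishes on the orthogonal complement of these vectors. If $Pf=\mu f$, then $(f,\pm f)$ is an eigenvector of the block with eigenvalue $\mu\mp\sigma_l$. So the negative eigenspaces span the pairs $(f,f)$ with $f\perp w_i$ for $i\in I$, $i<l$. This space has dimension $k-c_l(I)$. ∎

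**Proof of Lemma 2.4.** On $\mathcal S$ we have $w_i(t)=e^{\sigma_it}R_tw_i(0)$, where $\dot R=-PR$ and $R_0=\mathrm{Id}$. So the set $\Pi$ of pivots is constant in time. Let $I$ be the support of the limit. Suppose that $\Pi$ and $I$ first differ at $l$, and put $B=I\cap[1:l-1]$.

If $l\in I$, then the vectors $w_i$, $i\in B\cup\{l\}$, are independent in the limit and hence at large times. Those indexed by $B$ span all the vectors before $w_l$. So $l\in\Pi$, a contradiction.

If $l\in\Pi\setminus I$, then the volume $V_t$ spanned by $w_i$, $i\in B\cup\{l\}$, is positive and tends to zero. Let $\pi_t$ be the orthogonal projection onto their span. Then
$$\frac{d}{dt}\log V_t=\sigma_l+\sum_{i\in B}\sigma_i-\operatorname{trace}(P_t\pi_t).$$
The trace is at most the sum of the $|B|+1$ largest eigenvalues of $P_t$. The limit of this sum is at most $\sigma_{l+1}+\sum_{i\in B}\sigma_i$. Hence $V_t$ is eventually increasing, again a contradiction. ∎
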